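# Adaptive versus Oblivious Separable Surrogate Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Majorization-minimization allows a new surrogate at every iteration. We ask how much is gained by adapting the curvature of a block-separable surrogate to the iterates, compared with the best schedule fixed in advance. First, we determine both complexities, up to constants, for every convex objective with a unique minimizer and quadratic growth. Second, we find their largest possible ratio. On some quadratics, a rule computed from the gradient, without momentum, needs only about the square root of the number of iterations required by the optimal block-diagonal preconditioner. No smooth unconstrained convex problem allows more. The same analysis gives the complexity of the incremental scheme MISO under the best possible ordering.

## 1. Introduction

Much of the appeal of majorization-minimization comes from separable surrogates, which split a coupled problem into small independent ones (Lange et al., 2000). Such surrogates are far from unique. Mairal (2013) lists three weightings for Jensen surrogates, and any large enough block-diagonal matrix gives a quadratic one. Some methods set these parameters once, whereas multiplicative updates reset them at every iteration (Lee & Seung, 2001). The guarantees of Mairal (2013) depend only on uniform constants and do not distinguish the two practices.

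We study how much resetting the parameters can gain. The best *fixed* diagonal scaling can be computed (Qu et al., 2022; Jambulapati et al., 2023), and recent methods compete with it online (Kunstner et al., 2023; Gao et al., 2025). Greedy and random coordinate selection have been compared through their convergence bounds (Nutini et al., 2015; Gower et al., 2019). We know of no sharp bound on how far adaptive block-separable surrogates can go *beyond* the best fixed one. We obtain:

- the complexities of the best adaptive rule and of the best oblivious rule on each individual convex problem;
- their largest ratio on smooth problems, which has order $\min(k,\,d\sigma,\,\sqrt{\chi_{\rm ob}})$ for $k$ blocks of size $d$. Here $\chi_{\rm ob}$ is the oblivious condition number, and $\sigma$ is a geometric constant equal to one for quadratics;
- the exact largest ratio of the two condition numbers on quadratics, for every block size;
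- a closed-form adaptive surrogate that attains a quadratic speed-up;
- the corresponding complexities for the order in which MISO refreshes its surrogates.

Section 3.3 describes the ideas that we borrow from operator theory. The proofs are in the supplementary material.

## 2. Basic Scheme with a Choice of Surrogates

Let $f:\mathbb R^p\to\mathbb R$ be convex, with a unique minimizer $\theta^\star$ on a closed convex set $\Theta\neq\{\theta^\star\}$. Write $r(\theta)\triangleq f(\theta)-f(\theta^\star)$ and $\|u\|_D^2\triangleq u^\top Du$. Starting points range over $\Theta_0\triangleq\{\theta\in\Theta:r(\theta)\le\Delta\}$ for some $\Delta\in(0,\infty]$. We assume quadratic growth: $r(\theta)\ge\frac\mu2\|\theta-\theta^\star\|_2^2$ on $\Theta_0$, for some $\mu>0$.

**Definition 2.1 (Growth Set).** The growth set $K$ is the closed convex hull of the vectors $\pm(\theta-\theta^\star)/\sqrt{2r(\theta)}$, for $\theta\in\Theta_0\setminus\{\theta^\star\}$. It is the unit ball of a norm $\|\cdot\|_K$ on its span. We denote by $\sigma$ the squared type-2 constant of this norm, that is, the smallest number such that
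$$\mathbb E\Big\|\sum_j\gamma_ju_j\Big\|_K^2\le\sigma\sum_j\|u_j\|_K^2$$
for all finite families $(u_j)$, where the $\gamma_j$ are independent standard Gaussians.

For any seminorm $N$, the number $c=\max_KN^2$ is the smallest one satisfying
$$N(\theta-\theta^\star)^2\le2c\,r(\theta)\quad\text{for all }\theta\in\Theta_0.\tag{1}$$
If $\|\cdot\|_K^2$ lies between a quadratic form and $m$ times that form, then $\sigma\le m$. Hence $\sigma=1$ for unconstrained quadratics, whatever their conditioning, and $\sigma\le p$ in general by John's theorem.

**Definition 2.2 (Shapes and Menus).** Fix $\rho\in(0,1]$. A surrogate $g$ of $f$ near $\kappa$ has *shape* $D\succ0$ when
$$0\le g(\theta)-f(\theta)\le\tfrac12\|\theta-\kappa\|_D^2\ \text{ for all }\theta,\qquad\text{and}\qquad g-\tfrac\rho2\|\cdot\|_D^2\text{ is convex}.$$
A *menu* is a nonempty set $\mathcal D$ of shapes, with at least one surrogate of each shape available near each $\kappa\in\Theta$. We require $\{D^{-1}:D\in\mathcal D\}$ to be convex and bounded.

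Majorant surrogates in the class $\mathcal S_{1,\rho}(f,\kappa)$ of Mairal (2013), taken for the norm $\|\cdot\|_D$, have shape $D$.

> **Algorithm 1: Basic Scheme with a Menu.** Given $\theta_0\in\Theta_0$, for $n=1,2,\dots$:
> 1. choose $D_n\in\mathcal D$ and an available surrogate $g_n$ of shape $D_n$ near $\theta_{n-1}$;
> 2. set $\theta_n=\arg\min_\Theta g_n$.

**Definition 2.3 (Adaptive and Oblivious Rules).** An *adaptive* rule makes its choices with full knowledge of $f$ and $\theta_0$. An *oblivious* rule draws the sequence $(D_n)$ from a distribution that may depend on $f$, but not on $\theta_0$. We denote by $\tau_{\rm ad}$ and $\tau_{\rm ob}$ the smallest $n$ for which a rule of the corresponding kind ensures $\mathbb E[r(\theta_n)]\le r(\theta_0)/4$ for all $\theta_0\in\Theta_0$.

Oblivious rules may be randomized and vary with time. Our lower bounds rest on a version of the known principle that linear convergence forces quadratic growth (see Necoara et al., 2019).

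**Lemma 2.1 (Progress Forces Growth).** *Let $N$ be a seminorm. Suppose that for every $\theta\in\Theta_0$ there is $\theta'\in\Theta$ with $r(\theta')\le r(\theta)/4$ and $N(\theta'-\theta)^2\le2a\,r(\theta)$. Then $\max_KN^2\le4a$.*

### 2.1 Complexity Analysis

Define $N(u)\triangleq\inf_{D\in\mathcal D}\|u\|_D$ and $\chi(D)\triangleq\max_{u\in K}\|u\|_D^2$. The two relevant condition numbers differ only in the order of optimization:
$$\chi_{\rm ad}\triangleq\max_{u\in K}\inf_{D\in\mathcal D}\|u\|_D^2\ \le\ \chi_{\rm ob}\triangleq\inf_{D\in\mathcal D}\max_{u\in K}\|u\|_D^2.\tag{2}$$

**Proposition 2.1 (Complexity of the Basic Scheme).** *For every objective and every menu as above,*
$$\tfrac\rho4\chi_{\rm ad}\le\tau_{\rm ad}\le6\chi_{\rm ad}+4,\qquad\tfrac\rho4\chi_{\rm ob}\le\tau_{\rm ob}\le6\chi_{\rm ob}+4.$$
*The last bound is achieved with a constant shape.*

Thus, neither randomization nor scheduling improves on the best constant shape by more than a factor $O(1/\rho)$. The upper bounds follow the technique of Nesterov (2013) and Mairal (2013). Their proof uses only the decrease of the surrogate, so the adaptive rule need not know $\theta^\star$: it can pick the surrogate with nearly the largest decrease.

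### 2.2 Examples of Menus

We split $\theta=(\theta^1,\dots,\theta^k)$ into $k$ blocks of size at most $d$. Below, $\psi$ is convex. The surrogates can be minimized block by block when $\psi$ and $\Theta$ are separable.

**Separable Quadratic Surrogates.** Let $f=\ell+\psi$, with $\ell$ convex and differentiable. Let $H\succeq0$ have positive definite diagonal blocks, and assume that
$$g(\theta)=\ell(\kappa)+\nabla\ell(\kappa)^\top(\theta-\kappa)+\tfrac12\|\theta-\kappa\|_D^2+\psi(\theta)\tag{3}$$
majorizes $f$ for $D=H$ and all $\kappa$. Let $\mathcal D_H$ be the set of block-diagonal $D\succeq H$. For such $D$, the function (3) has shape $D$ with $\rho=1$. The constraint $D\succeq H$ is equivalent to $H^{1/2}D^{-1}H^{1/2}\preceq I$, so $\mathcal D_H$ is a menu. We call the problem *smooth* when $\psi=0$ and $\Theta=\mathbb R^p$.

For an unconstrained quadratic with Hessian $H$, the number $\chi_{\rm ob}$ is the condition number under optimal block-diagonal preconditioning. In this case, the adaptive lower bound also covers every separable $C^2$ majorant tangent at $\kappa$ whose error $g-f$ is convex. Such a surrogate takes the same step as (3), with $D$ equal to its Hessian averaged along the step.

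**Jensen Surrogates.** Let $f(\theta)=\sum_t\ell_t(x_t^\top\theta)+\psi(\theta)$, with $\rho\le\ell_t''\le1$ and no identically zero feature. Take probability vectors $w_t$ with $w_{ti}>0$ whenever $x_{ti}\ne0$. The surrogate
$$g(\theta)=\sum_t\sum_{i:\,w_{ti}>0}w_{ti}\,\ell_t\Big(x_t^\top\kappa+\frac{x_{ti}}{w_{ti}}(\theta^i-\kappa^i)\Big)+\psi(\theta)$$
has shape $D_w=\operatorname{diag}\big(\sum_tx_{ti}^2/w_{ti}\big)$. The entries of $D_w^{-1}$ are concave in $w$. Allowing an additional diagonal proximal term therefore gives a menu with $d=1$.

## 3. Block-Separable Scheme

By Proposition 2.1, the gain from adaptivity is governed by the *gap* $\chi_{\rm ob}/\chi_{\rm ad}$.

### 3.1 Limits of Adaptivity

Let $b_d$ be the expected Euclidean norm of a standard Gaussian vector in $\mathbb R^d$, and let $C_d\triangleq d^2/b_d^2$. We have $C_1=\pi/2$, $C_2=8/\pi$, and $d\le C_d\le d+1$.

**Proposition 3.1 (Bound by the Block Size).** *For every menu of block-diagonal shapes with blocks of size at most $d$, we have $\chi_{\rm ob}\le C_d\,\sigma\,\chi_{\rm ad}$.*

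**Proposition 3.2 (Bounds by the Coupling).** *For the menu $\mathcal D_H$, we have $\chi_{\rm ob}\le k\chi_{\rm ad}$. If the problem is smooth, then also $\chi_{\rm ad}\ge1$ and $\chi_{\rm ob}\le\chi_{\rm ad}^2$. A multiple of the block-diagonal part of $H$ achieves both upper bounds.*

For least squares, retuning Jensen weights therefore gains at most a constant factor.

Constraints can change this. Take $f(\theta)=\frac12(\sum_i\theta^i)^2$ on $\mathbb R_+^p$, with Jensen surrogates. Then $K$ is the $\ell_1$-ball and $N=\|\cdot\|_1$, so $\chi_{\rm ad}=1$ and $\chi_{\rm ob}=p\ge\sigma$. The best weights are proportional to the current iterate, as in multiplicative updates. This example shows that Proposition 3.1 needs the factor $\sigma$, and that the bound $\chi_{\rm ob}\le\chi_{\rm ad}^2$ can fail under constraints.

On smooth problems, momentum does at least as well as adaptivity, up to a constant. With the shape $D$ of Proposition 3.2, the accelerated scheme satisfies $r(\theta_n)\le2\|\theta_0-\theta^\star\|_D^2/(n+1)^2$ (Beck & Teboulle, 2009, Theorem 4.4). By (1), it divides $r$ by four within $4\chi_{\rm ad}\le16\tau_{\rm ad}$ iterations.

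### 3.2 Matching Constructions

Take $k$ blocks of size $d$, and define $H$ by
$$\|u\|_H^2\triangleq\|u\|_2^2+\Big\|\sum_iu^i\Big\|_2^2.\tag{4}$$
The speed-up comes from Jensen's inequality with matrix weights: if $P_i\succ0$ and $\sum_iP_i\preceq I$, then
$$\Big\|\sum_iu^i\Big\|_2^2\le\sum_iu^{i\top}P_i^{-1}u^i.\tag{5}$$
When the blocks need to move in nearly orthogonal directions, each block can receive a weight of order one in its own direction. An oblivious rule does not know these directions, and can only afford $1/k$ on average.

**Lemma 3.1 (A Family of Objectives).** *Let $W$ be a subspace of $\{w:\sum_iw^i=0\}$, equipped with a norm $|\cdot|$. Then*
$$f(\theta)\triangleq\min_{w\in W}\ \tfrac12\|\theta-w\|_H^2+\tfrac12|w|^2$$
*defines a smooth problem for the menu $\mathcal D_H$, with the following properties.*

1. *We have $\chi_{\rm ad}\le k+1+\max_{|w|\le1}N(w)^2$.*
2. *We have $N(w)^2\le\|w\|_2^2+\Lambda(w)\sum_i\|w^i\|_2$, where $\Lambda(w)$ is the largest eigenvalue of $\sum_{i:\,w^i\ne0}w^iw^{i\top}/\|w^i\|_2$.*
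3. *Every block-diagonal $D$ with $2f\le\|\cdot\|_D^2$ satisfies $\operatorname{tr}D\ge k(k+1)d$ and $\chi(D)\ge\max_{|w|\le1}\|w\|_D^2$.*

The third point applies to every block-diagonal $D$ for which (3) is always a majorant. The oblivious lower bounds below are therefore not caused by a loose choice of $H$.

**Proposition 3.3 (Quadratic Speed-Up).** *Let $m,d\ge1$ be integers and let $k=2md$. There is a smooth problem with $H$ given by (4), with $\sigma\le m$, and with*
$$\chi_{\rm ad}\le130(k+1),\qquad k(k+1)\le\chi_{\rm ob}\le(k+1)^2.$$
*When $m=1$, the objective is quadratic and the following rule attains the speed-up. Arrange the blocks of $\nabla f(\theta_{n-1})$ as the columns of a $d\times k$ matrix, with thin singular value decomposition $U\Sigma V^\top$. Let $o^1,\dots,o^k$ be the columns of $UV^\top$, and choose*
$$D_n=\operatorname{diag}\Big(4\big(o^io^{i\top}+\tfrac1kI\big)^{-1}\Big)_{i=1}^k.\tag{6}$$
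*Then $D_n\in\mathcal D_H$, and $r(\theta_n)\le\big(1-\frac1{516k}\big)^nr(\theta_0)$ for all $n$.*

Rule (6) uses only the current gradient. On the same problem, every oblivious rule needs at least $k^2/4$ iterations to divide $r$ by four from all starting points. Similar polar factors appear in spectral descent (Carlson et al., 2015) and in the square-root measurement of quantum information (Hausladen & Wootters, 1994).

We can now state our main result.

**Proposition 3.4 (The Largest Gap).** *Let $k,d\ge1$ be integers, let $\sigma_0,\chi_0\ge1$, and set*
$$M\triangleq\min\big(k,\ d\sigma_0,\ \sqrt{\chi_0}\big).$$
*Consider all smooth problems with menu $\mathcal D_H$, at most $k$ blocks of size at most $d$, $\sigma\le\sigma_0$, and $\chi_{\rm ob}\le\chi_0$. The supremum of their gaps lies between $M/390$ and $2M$.*

*Moreover, over unconstrained quadratics with $H=\nabla^2f$ and any number of blocks of size at most $d$, the supremum of the gap is exactly $C_d$.*

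### 3.3 Connections with Operator Theory

The adaptive norm $N$ has an approximate closed form. Let $S$ range over the matrices that multiply each block by a sign.

**Lemma 3.2 (Sign Changes).** *For the menu $\mathcal D_H$,*
$$\max_S\|Su\|_H^2\le N(u)^2\le\tfrac\pi2\max_S\|Su\|_H^2.$$

For a quadratic with Hessian $H$, the number $\sqrt{\chi_{\rm ad}}$ is thus comparable to the unconditional constant of the block decomposition, whereas $\sqrt{\chi_{\rm ob}}$ is the cost of making the blocks orthogonal. In this language, several ingredients are known.

The two bounds of Proposition 3.2 extend arguments of Demmel (1983) and Dixmier (1950). The exponent two is known to be optimal in the related similarity problem for infinite-dimensional commutative $C^*$-algebras (Pisier, 2006). Our use of orthogonal matrices whose linear combinations have small norm goes back to Loebl (1976), who worked in exponential dimension. The Gaussian argument for Proposition 3.1 follows the little Grothendieck theorem and Maurey's factorization theorem (Maurey, 1974; Pisier, 2012). Tselishchev (2025) proves a closely related rank-one statement about frames, and leaves the dependence on the rank open there.

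Our contributions are the identification of these quantities with iteration complexities, the sharp joint dependence on all four parameters, the exact constant $C_d$, and the rule (6).

## 4. Incremental Scheme

For $f=\frac1T\sum_{t=1}^Tf^t$, the scheme MISO (Mairal, 2013) stores one surrogate per component. The choice is now which one to refresh.

> **Algorithm 2: MISO with a Chosen Order.** Build a surrogate of each $f^t$ near $\theta_0$. For $n=1,2,\dots$:
> 1. choose $\hat t_n$ and rebuild the surrogate of $f^{\hat t_n}$ near $\theta_{n-1}$;
> 2. let $\theta_n$ minimize the average of the stored surrogates over $\Theta$.

Fix matrices $H_t\succeq0$. We assume that a surrogate of $f^t$ near $\kappa$ has a differentiable error $h$, with $h(\kappa)=0$ and, for all $\theta$ and $u$,
$$h(\theta)\ge\tfrac\rho2\|\theta-\kappa\|_{H_t}^2,\qquad h(\theta+u)\le h(\theta)+\nabla h(\theta)^\top u+\tfrac12\|u\|_{H_t}^2.\tag{7}$$
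For instance, (3) with $D=H_t$ qualifies when the smooth part of $f^t$ has Hessian between $0$ and $(1-\rho)H_t$.

We define $\tau_{\rm ad}$ and $\tau_{\rm ob}$ as before, with indices in place of shapes. We define $N$, $\chi_{\rm ad}$ and $\chi_{\rm ob}$ as in Section 2.1, using the matrices $D_q\triangleq\frac1T\sum_tH_t/q_t$, where $q$ ranges over positive probability vectors.

**Proposition 4.1 (Complexity of MISO).** *For both $(\tau,\chi)=(\tau_{\rm ad},\chi_{\rm ad})$ and $(\tau,\chi)=(\tau_{\rm ob},\chi_{\rm ob})$,*
$$\tfrac\rho4\chi\le T+\tau\le12(T+\chi).$$
*The adaptive upper bound is achieved by refreshing the surrogate with the largest current error. The oblivious one is achieved by independent sampling. Moreover,*
$$\chi_{\rm ob}\le\min\big(T,\tfrac\pi2\sigma\big)\,\chi_{\rm ad}.$$

Here no analogue of the block size appears, whatever the ranks of the $H_t$. The factor $\sigma$ is still needed. For $f^t(\theta)=|\theta^t|$ on $\mathbb R^T$, with errors $\frac L2(\theta^t-\kappa^t)^2$ and $\Delta=1/T$, the set $K$ is the $\ell_1$-ball of radius $\sqrt{T/2}$. This gives $\chi_{\rm ad}=L/2$ and $\chi_{\rm ob}=TL/2$.

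When $H_t=L_tI$ and $\mu$ is the best growth constant, both condition numbers equal $(\sum_t\sqrt{L_t})^2/(T\mu)$. For equal $L_t$ and constant $\rho$, the complexity $T(1+L/\mu)$ of Mairal (2013) is therefore tight on *every* such instance, even with the best order. The faster variants of MISO do not use majorant surrogates (Mairal, 2015; Qian et al., 2019).

## 5. Conclusion

We have determined how much adaptivity can gain in two surrogate schemes. A large gain requires either a growth set far from an ellipsoid or, in the basic scheme, large blocks. Large blocks alone can give a quadratic speed-up, which is the most possible on smooth problems.

Our measure has limits. It counts iterations from the worst starting point and ignores the cost of choosing a surrogate. For accuracy $\varepsilon$, the upper bounds acquire a factor $\log(1/\varepsilon)$, which our lower bounds for time-varying rules do not include.

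---

# Supplementary Material

**Outline.** Appendix A collects auxiliary results, and Appendix B proves the statements of the paper in order.

## A. Useful Mathematical Results

For $P\succ0$,
$$v^\top P^{-1}v=\max_y\,\big(2y^\top v-y^\top Py\big).\tag{8}$$
The left side is thus jointly convex in $(v,P)$. For any menu, $N^2$ is therefore convex, even, and homogeneous of degree two, so $N$ is a seminorm. Applying (8) to each $(u^i,P_i)$ with $y=\sum_ju^j$ and summing gives (5).

We use the fact that the mean of a bounded random element of a finite-dimensional convex set belongs to that set. We also recall that $b_d^2\le d$ and $b_db_{d+1}=d$. These relations give $d\le C_d\le d+1$ and $b_d/\sqrt d\to1$.

**Lemma A.1 (Gaussian Witness).** *Let the matrices in (2) form a continuous family $(D_z)$, indexed by a convex set, such that $z\mapsto\|u\|_{D_z}^2$ is convex for all $u$. Then there is a centered Gaussian vector $\xi$ such that*
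$$\mathbb E\|\xi\|_{D_z}^2\ge\chi_{\rm ob}\ \text{ for all }z,\qquad\text{and}\qquad\mathbb E[N(\xi)^2]\le\sigma\chi_{\rm ad}.$$

*Proof.* The set $\mathcal G=\operatorname{conv}\{uu^\top:u\in K\}$ is compact. The function $\operatorname{tr}(D_zG)$ is continuous, convex in $z$, and linear in $G$. The minimax theorem of Sion (1958) gives
$$\chi_{\rm ob}=\inf_z\max_{G\in\mathcal G}\operatorname{tr}(D_zG)=\max_{G\in\mathcal G}\inf_z\operatorname{tr}(D_zG).$$
Write a maximizer as a convex combination $\sum_j\lambda_ju_ju_j^\top$ with $u_j\in K$, and set $\xi=\sum_j\sqrt{\lambda_j}\gamma_ju_j$. This gives the first claim. The second follows from $N^2\le\chi_{\rm ad}\|\cdot\|_K^2$ and $\mathbb E\|\xi\|_K^2\le\sigma$. ∎

**Lemma A.2 (Spread Orthogonal Matrices).** *For every $d$, there are orthogonal $d\times d$ matrices $U_1,\dots,U_d$ such that $\sum_i(z^\top U_ix)^2\le64$ for all unit vectors $x,z$.*

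*Proof.* We use a standard net argument. Draw the $U_i$ independently from the Haar measure, and set $F(a,x,z)=\sum_ia_iz^\top U_ix$ for unit vectors $a,x,z$.

Each $z^\top U_ix$ is distributed as a coordinate of a uniform unit vector. It is symmetric, and its even moments are at most those of $\mathcal N(0,1/d)$. Hence $\mathbb Ee^{\lambda F}\le e^{\lambda^2/(2d)}$, and $\mathbb P(F>4)\le e^{-8d}$.

The sphere has a $1/6$-net with at most $13^d$ points. Since $13^3<e^8$, some realization satisfies $F\le4$ on all triples of net points. By trilinearity, $\max F\le4+\frac36\max F$, so $\max F\le8$. Maximizing over $a$ gives the claim. ∎

## B. Proofs of Lemmas and Propositions

### B.1 Proof of Lemma 2.1

Let $c=\max_KN^2$, which is finite because $K$ is compact. Since $\theta'\in\Theta_0$, inequality (1) gives
$$N(\theta-\theta^\star)\le N(\theta-\theta')+N(\theta'-\theta^\star)\le\sqrt{2r(\theta)}\,\big(\sqrt a+\tfrac12\sqrt c\big).$$
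The minimality of $c$ in (1) yields $\sqrt c\le\sqrt a+\frac12\sqrt c$, that is, $c\le4a$. ∎

### B.2 Proof of Proposition 2.1

Write $\delta_j=\theta_j-\theta_{j-1}$. Strong convexity of $g_j$ and majorization give
$$\tfrac\rho2\|\delta_j\|_{D_j}^2\le g_j(\theta_{j-1})-g_j(\theta_j)\le r(\theta_{j-1})-r(\theta_j).$$
The iterates thus stay in $\Theta_0$, and
$$\sum_{j=1}^n\|\delta_j\|_{D_j}^2\le2r(\theta_0)/\rho.\tag{9}$$

**Adaptive lower bound.** The triangle inequality, Cauchy–Schwarz and (9) give $N(\theta_n-\theta_0)^2\le2n\,r(\theta_0)/\rho$. For $n=\tau_{\rm ad}$, every starting point has a run with $r(\theta_n)\le r(\theta_0)/4$. Lemma 2.1 yields $\chi_{\rm ad}\le4n/\rho$.

**Oblivious lower bound.** Take a rule achieving $n=\tau_{\rm ob}$, and an independent uniform index $J\in\{1,\dots,n\}$. The matrix $\bar D=(\mathbb E[D_J^{-1}])^{-1}$ belongs to $\mathcal D$ and does not depend on $\theta_0$. By joint convexity in (8),
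$$\|\mathbb E\theta_n-\theta_0\|_{\bar D}^2=n^2\|\mathbb E\delta_J\|_{\bar D}^2\le n^2\,\mathbb E\|\delta_J\|_{D_J}^2\le2n\,r(\theta_0)/\rho.$$
Convexity of $f$ gives $r(\mathbb E\theta_n)\le r(\theta_0)/4$. Lemma 2.1, applied to $\|\cdot\|_{\bar D}$, yields $\chi_{\rm ob}\le\chi(\bar D)\le4n/\rho$.

**Upper bounds.** Let $\chi$ be either condition number. By (1), we can choose $D_n$ so that
$$\|\theta_{n-1}-\theta^\star\|_{D_n}^2\le(2\chi+1)\,r(\theta_{n-1}).$$
When $\chi=\chi_{\rm ob}$, one shape works at all points of $\Theta_0$. Evaluating $g_n$ at $(1-\alpha)\theta_{n-1}+\alpha\theta^\star$ gives
$$r(\theta_n)\le\min_\Theta g_n-f(\theta^\star)\le\big(1-\alpha+\tfrac{\alpha^2}2(2\chi+1)\big)\,r(\theta_{n-1}).$$
With $\alpha=1/(2\chi+1)$, the factor is $1-1/(4\chi+2)$. Therefore $\lceil(4\chi+2)\log4\rceil\le6\chi+4$ iterations suffice. ∎

### B.3 Proof of Proposition 3.1

**Averaging the adaptive choices.** Apply Lemma A.1 with the parametrization $z=D^{-1}$, and let $G$ be the covariance of $\xi$. Fix $\varepsilon>0$. Using a countable dense subset of the menu, choose measurably an inverse shape $P=P(\xi)$ with $\xi^\top P^{-1}\xi\le N(\xi)^2+\varepsilon$. Then $\bar D=(\mathbb EP)^{-1}$ belongs to $\mathcal D$.

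**Comparison on one block.** Consider a block $i$ with $G_{ii}\ne0$. Write $\xi^i=B\zeta$, where $BB^\top=G_{ii}$ and $\zeta$ is standard Gaussian in dimension $e=\operatorname{rank}G_{ii}\le d$. By rotational invariance,
$$\mathbb E\big[\zeta\zeta^\top/\|\zeta\|_2\big]=c_eI,\qquad c_e\triangleq b_e/e=\mathbb E\big[\zeta_1^2/\|\zeta\|_2\big].$$
The last expression decreases with $e$, so $c_e^2\ge1/C_d$.

Set $y=c_e\bar D_iB\zeta/\|\zeta\|_2$. Then $\mathbb E[y^\top\xi^i]=c_e^2\operatorname{tr}(\bar D_iG_{ii})$. A positive semidefinite form evaluated at a unit vector is at most its trace, so
$$\mathbb E[y^\top P_iy]\le c_e^2\,\mathbb E\operatorname{tr}(B^\top\bar D_iP_i\bar D_iB)=c_e^2\operatorname{tr}(\bar D_iG_{ii}).$$
Identity (8) now gives $\mathbb E[\xi^{i\top}P_i^{-1}\xi^i]\ge\operatorname{tr}(\bar D_iG_{ii})/C_d$. This also holds when $G_{ii}=0$.

**Summing over the blocks.** We obtain
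$$\chi_{\rm ob}\le\operatorname{tr}(\bar DG)\le C_d\,\mathbb E[\xi^\top P^{-1}\xi]\le C_d(\sigma\chi_{\rm ad}+\varepsilon).$$
It remains to let $\varepsilon\to0$. ∎

### B.4 Proof of Proposition 3.2

Let $H_0$ be the block-diagonal part of $H$, and let $\lambda$ be the smallest number with $H\preceq\lambda H_0$. Then $1\le\lambda\le k$, the upper bound following from Cauchy–Schwarz. Every $D\in\mathcal D_H$ satisfies $D\succeq H_0$, so $\|u\|_{H_0}\le N(u)$. Hence
$$\chi_{\rm ob}\le\chi(\lambda H_0)\le\lambda\chi_{\rm ad}.$$

For a smooth problem, $r(\theta^\star+u)\le\frac12\|u\|_H^2$. By (1), we get $N(u)^2\le\chi_{\rm ad}\|u\|_H^2$ for small $u$, and thus for all $u$ by homogeneity. The norm $N$ is invariant under block sign changes $S$, so
$$\|u\|_H^2\le N(u)^2=N(Su)^2\le\chi_{\rm ad}\|Su\|_H^2.$$
Averaging over uniform signs gives $H\preceq\chi_{\rm ad}H_0$. Therefore $1\le\lambda\le\chi_{\rm ad}$. ∎

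### B.5 Proof of Lemma 3.1

The function $\sqrt{2f}$ is a norm, so $\theta^\star=0$ and $K=\{u:2f(u)\le1\}$. Freezing $w$ at its optimal value for $\kappa$ gives a quadratic with Hessian $H$ that majorizes $f$ and touches it at $\kappa$. Since $f$ is convex, it is differentiable at $\kappa$ with the same gradient. Thus (3) majorizes $f$ for $D=H$. Note also that $I\preceq H\preceq(k+1)I$.

**First point.** For $u\in K$, choose $w\in W$ with $\|u-w\|_H^2+|w|^2\le1$. Since $(k+1)I\in\mathcal D_H$,
$$N(u)\le\sqrt{k+1}\,\|u-w\|_H+|w|\max_{|w'|\le1}N(w').$$
The claim follows from Cauchy–Schwarz.

**Second point.** For $w\ne0$ and $\varepsilon\in(0,1)$, set
$$P_i=(1-\varepsilon)\frac{w^iw^{i\top}}{\Lambda(w)\|w^i\|_2}+\frac\varepsilon kI,$$
omitting the first term when $w^i=0$. Then $\sum_iP_i\preceq I$, so $\operatorname{diag}(I+P_i^{-1})\in\mathcal D_H$ by (5). Moreover, $w^{i\top}P_i^{-1}w^i\le\Lambda(w)\|w^i\|_2/(1-\varepsilon)$. Sum over $i$ and let $\varepsilon\to0$.

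**Third point.** For $u=(x,\dots,x)$, the vector $Hu=(k+1)u$ is orthogonal to $W$. The minimum defining $f(u)$ is thus attained at $w=0$, and
$$x^\top\Big(\sum_iD_i\Big)x\ge2f(u)=k(k+1)\|x\|_2^2.$$
Taking traces gives the first inequality. The second holds because $2f(w)\le|w|^2$ on $W$. ∎

### B.6 Proof of Proposition 3.3

**Construction.** Divide the blocks into $m$ groups of $2d$ blocks, and take $U_1,\dots,U_d$ from Lemma A.2. Let $W_j$ consist of the vectors that vanish outside group $j$ and, on that group, equal
$$(U_1x,\dots,U_dx,-U_1x,\dots,-U_dx)\quad\text{for some }x\in\mathbb R^d.$$
Apply Lemma 3.1 with $W=\bigoplus_jW_j$ and $|w|=k^{-1/2}\sum_j\|w_j\|_2$, where $w_j$ is the component of $w$ in $W_j$.

Since $\|w\|_2^2/k\le|w|^2\le m\|w\|_2^2/k$, the function $f$ lies between a quadratic form and $m$ times that form. Hence $\sigma\le m$, and $f$ is quadratic when $m=1$.

**Adaptive condition number.** For $w\in W_j$ with parameter $x$,
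$$\|w\|_2^2=2d\|x\|_2^2,\qquad\sum_i\|w^i\|_2=2d\|x\|_2,\qquad\Lambda(w)\le128\|x\|_2.$$
Lemma 3.1 gives $N(w)^2\le129\|w\|_2^2$. By the triangle inequality, $N(w)^2\le129k|w|^2$ on all of $W$. Therefore $\chi_{\rm ad}\le k+1+129k\le130(k+1)$.

**Oblivious condition number.** Let $D\in\mathcal D_H$. By Lemma 3.1, the blocks of $D$ in some group $j$ have total trace at least $k(k+1)d/m=2d^2(k+1)$. Averaging over $x$ in an orthonormal basis gives a nonzero $w\in W_j$ with
$$\|w\|_D^2\ge2d(k+1)=(k+1)\|w\|_2^2=k(k+1)|w|^2.$$
Thus $\chi_{\rm ob}\ge k(k+1)$.

Conversely, $\|u\|_2\le\|u-w\|_H+\sqrt k\,|w|$ for all $w\in W$, so $\|u\|_2^2\le k+1$ on $K$. The shape $(k+1)I$ gives $\chi_{\rm ob}\le(k+1)^2$.

**The explicit rule.** Let $m=1$, so $k=2d$. The matrices $P_i=\frac12(o^io^{i\top}+I/k)$ satisfy $\sum_iP_i\preceq I$. The blocks in (6) are $2P_i^{-1}\succeq I+P_i^{-1}$, so $D_n\in\mathcal D_H$ by (5).

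View vectors as $d\times k$ matrices, with spectral norm $\|\cdot\|_{\rm op}$ and nuclear norm $\|\cdot\|_*$. We keep $\|\cdot\|_2$ for the Euclidean norm of the entries. Lemma A.2 gives $\|w\|_{\rm op}^2\le\frac{128}k\|w\|_2^2$ on $W$. By duality, the orthogonal projector $\Pi$ onto $W$ satisfies $k\|\Pi y\|_2^2\le128\|y\|_*^2$ for all $y$.

Taking Fenchel conjugates in the definition of $f$ shows that its inverse Hessian is $H^{-1}+k\Pi$. For $y=\nabla f(\theta_{n-1})$, we obtain
$$2r(\theta_{n-1})=y^\top H^{-1}y+k\|\Pi y\|_2^2\le129\|y\|_*^2.$$
Finally, $\sum_io^{i\top}y^i=\|y\|_*$, and therefore
$$r(\theta_{n-1})-r(\theta_n)\ge\tfrac12y^\top D_n^{-1}y\ge\tfrac18\sum_i(o^{i\top}y^i)^2\ge\frac{\|y\|_*^2}{8k}\ge\frac{r(\theta_{n-1})}{516k}.\qquad∎$$

### B.7 Proof of Proposition 3.4

**Upper bounds.** By Propositions 3.1 and 3.2, the gap is at most $\min(k,C_d\sigma,\sqrt{\chi_{\rm ob}})$. This is at most $2M$, since $C_d\le2d$. For quadratics, it is at most $C_d$.

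**Lower bound of order $M$.** If $M<3$, use $f(\theta)=\theta^2/2$ on $\mathbb R$, whose gap is one. Otherwise, set
$$d'=\min(d,\lfloor M/3\rfloor),\qquad m=\lfloor M/(3d')\rfloor,\qquad k'=2md'.$$
Then $M/3\le k'\le2M/3$, so $k'\le k$ and $(k'+1)^2\le M^2\le\chi_0$. If $d'=d$, then $m\le M/d\le\sigma_0$. If $d'<d$, then $m=1$. The problem given by Proposition 3.3 for $(m,d')$ is therefore admissible, and its gap is at least $k'/130\ge M/390$.

**The exact constant: construction.** Fix $s\ge d$ and let $k$ be even. For $i\le k/2$, let $B_i$ be $\sqrt s$ times the first $d$ rows of a Haar orthogonal $s\times s$ matrix, drawn independently. Set $B_{i+k/2}=-B_i$ and $w(x)=(B_ix)_{i\le k}$ for $x\in\mathbb R^s$.

Almost surely, $\frac1k\sum_iB_i^\top B_i\to dI$, so $x\mapsto w(x)$ is injective for large $k$. Apply Lemma 3.1 to its range, with $|w(x)|=\|x\|_2$. The resulting $f$ is quadratic, with Hessian $A\preceq H$. Since $\mathcal D_H\subseteq\mathcal D_A$, the lemma's upper bound on $\chi_{\rm ad}$ also holds for the menu $\mathcal D_A$. Its third point applies to $\mathcal D_A$ directly.

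**The exact constant: estimates.** We have $B_iB_i^\top=sI$. Averaging over an orthonormal basis of $\mathbb R^s$ gives, for all $D\in\mathcal D_A$,
$$\chi(D)\ge\frac1s\sum_i\operatorname{tr}(B_i^\top D_iB_i)=\operatorname{tr}D\ge k^2d.$$

For a unit vector $x$, the vector $B_ix$ is rotationally invariant in $\mathbb R^d$. The polar decomposition of a Gaussian vector shows that its expected norm is $a_s=\sqrt s\,b_d/b_s$. The map $v\mapsto vv^\top/\|v\|_2$, extended by zero at the origin, is continuous. The uniform law of large numbers on the compact unit sphere gives, almost surely and uniformly in $x$,
$$\frac1k\sum_i\|w^i(x)\|_2\to a_s,\qquad\frac1k\Lambda(w(x))\to\frac{a_s}d\qquad(k\to\infty).$$
Since $\|w(x)\|_2^2\le ks$, Lemma 3.1 yields $\chi_{\rm ad}\le k^2\big(a_s^2/d+o(1)\big)$. The supremum of the gap is therefore at least $d^2/a_s^2$. As $s\to\infty$, we have $a_s\to b_d$, and this bound tends to $C_d$. ∎

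### B.8 Proof of Lemma 3.2

The lower bound follows from $N(u)=N(Su)\ge\|Su\|_H$. For the upper bound, the semidefinite program defining $N(u)^2$ is strictly feasible, so duality gives
$$N(u)^2=\max\{\operatorname{tr}(HG):G\succeq0,\ G_{ii}=u^iu^{i\top}\text{ for all }i\}.$$
A centered Gaussian vector with such a covariance has blocks $\eta_iu^i$, for scalar variables $\eta_i$ of variance one. Hence $\operatorname{tr}(HG)=\operatorname{tr}(QR)$, where $R$ is a correlation matrix and $Q=(u^{i\top}H_{ij}u^j)_{ij}\succeq0$. For any such $Q$ and $R$, the theorem of Nesterov (1998) states that
$$\operatorname{tr}(QR)\le\tfrac\pi2\max_{z\in\{\pm1\}^k}z^\top Qz.$$
The maximum on the right equals $\max_S\|Su\|_H^2$. ∎

### B.9 Proof of Proposition 4.1

**Preliminaries.** Set $|u|_t=\|u\|_{H_t}/\sqrt T$. Then
$$\|u\|_{D_q}^2=\sum_t|u|_t^2/q_t,\qquad N(u)=\sum_t|u|_t.$$
Let $h_n^t$ be the error of the $t$-th stored surrogate at iteration $n$. Define $e_n^t=h_n^t(\theta_n)/T$ and $V_n=r(\theta_n)+\sum_te_n^t$. Refreshing a surrogate removes its error at the current iterate, and the next minimization can only lower the average surrogate further. Thus
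$$V_{n+1}\le V_n-e_n^{\hat t_{n+1}},\qquad V_0=r(\theta_0).\tag{10}$$
In particular, all iterates belong to $\Theta_0$.

**Lower bounds.** Summing (10) gives
$$\sum_{j=0}^{n-1}e_j^{\hat t_{j+1}}+\sum_te_n^t\le r(\theta_0).\tag{11}$$
Let $n_t$ be one plus the number of times $t$ has been chosen, so that $\sum_tn_t=n+T$. The points near which surrogate $t$ was successively built, followed by $\theta_n$, form a path from $\theta_0$ to $\theta_n$ with $n_t$ segments. Each segment $v$ corresponds to its own term in (11), and this term is at least $\frac\rho2|v|_t^2$ by (7). Cauchy–Schwarz along each path gives
$$\sum_t\frac{|\theta_n-\theta_0|_t^2}{n_t}\le\frac2\rho\,r(\theta_0).\tag{12}$$

For any rule, (12) implies $N(\theta_n-\theta_0)^2\le2(n+T)r(\theta_0)/\rho$. For an oblivious rule, the probabilities $q_t=\mathbb E[n_t]/(n+T)$ do not depend on $\theta_0$. Jensen's inequality in (12) then gives
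$$\|\mathbb E\theta_n-\theta_0\|_{D_q}^2\le2(n+T)r(\theta_0)/\rho.$$
In both cases, Lemma 2.1 applies as in Section B.2 and yields $\chi\le4(\tau+T)/\rho$.

**Upper bounds.** Let $n\ge1$ and $u=\theta^\star-\theta_n$. By (7), for every real $\alpha$,
$$0\le h_n^t(\theta_n)-\alpha\nabla h_n^t(\theta_n)^\top u+\tfrac{\alpha^2}2\|u\|_{H_t}^2.$$
Hence $\nabla h_n^t(\theta_n)^\top u\le\sqrt{2h_n^t(\theta_n)}\,\|u\|_{H_t}$. The optimality of $\theta_n$ in the direction $u$, together with the convexity of $f$, gives
$$r(\theta_n)\le\frac1T\sum_t\nabla h_n^t(\theta_n)^\top u\le\sum_t\sqrt{2e_n^t}\,|u|_t.$$
Combining this with (1), directly or after Cauchy–Schwarz, we obtain
$$r(\theta_n)\le4\chi_{\rm ad}\max_te_n^t,\qquad r(\theta_n)\le4\chi(D_q)\sum_tq_te_n^t.$$

The first inequality gives $V_n\le(4\chi_{\rm ad}+T)\max_te_n^t$. For the second, choose $q$ with $\chi(D_q)\le\chi_{\rm ob}+T/8$, and sample with probabilities $q_t'=\frac12(q_t+1/T)$. Then $V_n\le(8\chi_{\rm ob}+3T)\sum_tq_t'e_n^t$.

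For either rule, (10) now gives
$$\mathbb E[r(\theta_n)]\le\mathbb E[V_n]\le\Big(1-\frac1{8\chi+3T}\Big)^{n-1}r(\theta_0).$$
Thus $\tau\le2+(8\chi+3T)\log4$, which implies $T+\tau\le12(T+\chi)$.

**The gap.** For uniform $q$, we have $\|u\|_{D_q}^2\le TN(u)^2$, so $\chi_{\rm ob}\le T\chi_{\rm ad}$.

Next, take $\xi$ from Lemma A.1 with $z=q$. Each $|\xi|_t^2$ is distributed as $\mathbb E[|\xi|_t^2]\sum_j\lambda_j\gamma_j^2$, for some probability vector $\lambda$. Since $(\sum_j\lambda_j\gamma_j^2)^{1/2}\ge\sum_j\lambda_j|\gamma_j|$, we have $\mathbb E|\xi|_t\ge\big(\frac2\pi\mathbb E|\xi|_t^2\big)^{1/2}$. Therefore
$$\chi_{\rm ob}\le\inf_q\sum_t\frac{\mathbb E|\xi|_t^2}{q_t}=\Big(\sum_t\sqrt{\mathbb E|\xi|_t^2}\Big)^2\le\frac\pi2\big(\mathbb E N(\xi)\big)^2\le\frac\pi2\,\sigma\chi_{\rm ad}.\qquad∎$$
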